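# Probing Multipaths at a Cost: Exact Asymptotic Regret in Almost Every Static Hybrid Network Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Henri, Vlachou, and Thiran introduced HyMAB, a bandit algorithm that learns a multipath and its sending rates from costly busy-time measurements. Their theorem gives convergence to the optimal throughput, without a speed. We determine the best speed, including its constant, for one flow in a static network. We assume a finite set of non-saturating probes, independent unbiased busy-time measurements with nonsingular covariance and finite moments, and a known positive first-order penalty for overload. We give a strategy whose regret after $T$ trials is $O(T^{2/3})$ in every network. For every interference pattern and almost every capacity vector, its regret is at most $((3/2)^{2/3}C+o(1))T^{2/3}$, where $C>0$ is the value of an explicit design problem. The strategy knows neither the capacities, the interference pattern, the noise law, nor $T$. Under Gaussian noise with fixed covariance, no strategy that ignores $T$ has a smaller upper limit of regret divided by $T^{2/3}$, except on a null set of networks. When $T$ is known, the optimal constant in the same sense is $C$.**

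***Index Terms*— Multi-armed bandit, costly observations, hybrid networks, multipath routing, optimal design.**

## I. Introduction

A home network that mixes WiFi and power-line communication usually offers several routes between two devices. To benefit from them, a source must select a set of paths, called a *multipath*, and a sending rate for each path. The right choice depends on link capacities and interference, which the source has to learn.

Henri, Vlachou, and Thiran [1] cast this task as a multi-armed-bandit (MAB) problem. The source can *probe* a multipath, which reveals noisy link busy times but requires sending below the optimal rate. It can also *exploit* its current estimate, which reveals nothing. Their Theorem 1 states that their algorithm, HyMAB, converges to the optimal throughput in a static network. It does not bound the *regret*, i.e., the traffic lost along the way.

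For finitely many arms with paid observations, the worst-case regret over $T$ trials is known to grow as $T^{2/3}$ [2], [3]. These results do not cover the choice of rates, nor do they give the optimal regret of an individual instance. Three difficulties stand in the way:

Challenge 1: *Continuous actions with unknown constraints*, since the rates solve a linear program whose matrix is estimated;

Challenge 2: *Persistent degeneracy*, since shared bottlenecks create repeated constraints and tied optima that survive small changes of the capacities;

Challenge 3: *An unknown horizon*, which prevents the source from making all its measurements at the start.

We address all three for one flow in a static network, under the assumptions of Section II-A: finitely many non-saturating probes, unbiased busy-time noise with nonsingular covariance and finite moments, and a known positive overload penalty. Our strategy, PilotMAB, has regret $O(T^{2/3})$ on every instance. On almost every instance $A$, its regret satisfies

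$$\limsup_{T\to\infty}\frac{R_A(T)}{T^{2/3}}\le (3/2)^{2/3}\,C(A).$$

Under Gaussian noise with fixed covariance, *every* strategy that does not know the horizon satisfies the reverse inequality on almost every instance. Knowing the horizon removes exactly the factor $(3/2)^{2/3}\approx1.31$. To our knowledge, these are the first matching regret bounds for this problem.

Section II presents the model and defines $C(A)$. Section III quantifies the limits of HyMAB, describes PilotMAB, and states the bounds. Section IV reviews earlier work, and Section V concludes. The proofs are collected in the Appendix.

As a first illustration, consider single paths with best rate $r$, probed at 75% of their rate, with noise of standard deviation $0.15$ and overload slope one. In the setting of Corollary 1, the optimal horizon-free regret is asymptotically about $0.46\,r\,T^{2/3}$, whatever the number of candidate paths.

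## II. Cost of Learning a Multipath

We first describe the model, and then derive from it the constant that governs the regret.

### A. Network Model

As in [1], a saturated flow uses a finite set $\mathcal S$ of multipaths, each with $M$ paths. An *action* $(P,x)$ consists of $P\in\mathcal S$ and a rate vector $x\succeq0$ in $\mathbb R^M$. The busy times of the $L_P$ links of $P$ are $A_Px$, where $A_P\in\mathbb R^{L_P\times M}$ is unknown. The tuples $A=(A_P)_{P\in\mathcal S}$ form a Euclidean space $\mathcal M$. All Euclidean norms are written $|\cdot|$.

The *load* of an action is $\rho=\max_l(A_Px)_l$, and the action is *admissible* if $\rho\le1$. The optimal throughput is

$$r(A)=\max_{P\in\mathcal S}\ \max\{\mathbf 1^\top x:\ A_Px\preceq\mathbf 1,\ x\succeq0\}.\tag{1}$$

A regret analysis needs a description of overload and of noise. The theorem of [1] leaves both unspecified, so we fix them here.

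*Throughput:* An admissible action delivers $\mathbf 1^\top x$. An action with $\rho>1$ delivers $\psi(\rho)\mathbf 1^\top x/\rho$: the traffic is scaled down to fit, and congestion destroys a further fraction of it. The function $\psi:[1,\infty)\to[0,1]$ is non-increasing, and

$$\psi(1+y)=1-\beta y+O(y^2)\quad\text{as }y\downarrow0,$$

with a known slope $\beta>0$. The *loss* $\ell_A(P,x)\in[0,r(A)]$ is $r(A)$ minus the delivered throughput.

*Probes:* A finite set $Q$ of actions $q=(P_q,x_q)$ is available for probing. For each multipath, the rate vectors of its probes span $\mathbb R^M$. Write $D_qA=A_{P_q}x_q$. Probe $q$ returns $D_qA+\xi$, where $\xi$ is a fresh independent draw from a law attached to $q$. This law has mean zero, positive definite covariance $\Gamma_q$, and finite moments of all orders. We write $\Gamma=(\Gamma_q)_{q\in Q}$.

*Structure:* The source knows a finite family $\mathcal V$ of subspaces of $\mathcal M$ whose union contains $A$. We close $\mathcal V$ under intersection and denote by $V(A)$ its smallest member containing $A$. Two cases are of interest.

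- The choice $\mathcal V=\{\mathcal M\}$ treats all entries as unrelated, as HyMAB does.
- In the physical model of [1], entry $(l,i)$ of $A_P$ is the sum of the inverse capacities $1/c_{l'}$ over the links $l'$ of path $i$ in the interference domain of $l$. For each interference pattern, $A$ is thus linear in $(1/c_l)_l$. Taking one subspace per pattern describes a source that knows neither the pattern nor the capacities.

An *instance* is a tuple $A\in\bigcup_{V\in\mathcal V}V$ with non-negative entries and no zero column, for which every probe has load below 1. Each probe then has a positive cost $\Delta_q=r(A)-\mathbf 1^\top x_q$.

At each trial $t$, the source either plays a probe and observes its outcome, or exploits an arbitrary action and observes nothing. A probing phase of HyMAB corresponds to $M$ probes. A *strategy* is a measurable, possibly randomized, way of making these choices from past observations. Its regret is

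$$R_A(T)=\mathbb E\sum_{t\le T}\ell_A(P_t,x_t).$$

A strategy does not depend on $T$ unless we say so.

### B. Regular Instances

A *basis* $J$ consists of a multipath and $M$ of its $L_P+M$ constraints in (1). Let $d_J(A)$ be the determinant of these constraints. If $d_J(A)\ne0$, let $x^J(A)$ be the point where they are all tight. By Cramer's rule, the following quantities extend to polynomials in $A$:

- the entries of $A$ and the determinants $d_J$;
- $d_J$ times the slack at $x^J$ of any constraint of the same multipath;
- $d_Jd_{J'}(\mathbf 1^\top x^J-\mathbf 1^\top x^{J'})$, for any two bases, possibly of different multipaths.

An instance $A$ is *regular* if each of these polynomials that vanishes at $A$ vanishes on all of $V(A)$. Regularity therefore allows all the ties and degeneracies of Challenge 2.

Proper subspaces and zero sets of nonzero polynomials are Lebesgue-null. Hence, for each $V\in\mathcal V$, almost every instance $A\in V$ is regular and has $V(A)=V$. Null sets pull back to null sets under surjective linear maps and under $c_l\mapsto1/c_l$. In the physical model, a statement about almost every instance of each $V$ thus holds for every interference pattern and almost every capacity vector for which the probes do not saturate.

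### C. Computing the Optimal Constant

Fix a regular instance $A$ and let $V=V(A)$. Let $\mathcal J_P$ be the set of bases of $P$ for which $x^J(A)$ exists, is feasible, and attains $r(A)$. The optimal rates on $P$ form the set

$$X_P(A)=\operatorname{conv}\{x^J(A):J\in\mathcal J_P\},$$

which is empty if $P$ is sub-optimal. For an optimal $P$, let $K_P$ be the set of links whose busy time is 1 throughout $X_P(A)$. Let $Z_P$ be the set of paths whose rate is 0 throughout $X_P(A)$. The set $K_P$ is non-empty, since otherwise the average of the $x^J(A)$ could be scaled up.

A *rule* is a triple $\pi=(P,\theta,u)$, where $P$ is optimal, $\theta$ is a probability vector on $\mathcal J_P$, and $u\in\mathbb R^M$ has $u_i\ge0$ for $i\in Z_P$. It selects the optimal point $x^\theta(A)=\sum_J\theta_Jx^J(A)$ and a direction $u$ in which to correct it. For an estimation error $H\in V$, put

$$f_A(\pi,H)=-\mathbf 1^\top u+(1+\beta)\,r(A)\Big[\max_{l\in K_P}\big(A_Pu+H_Px^\theta(A)\big)_l\Big]_+.\tag{2}$$

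Lemma 1 shows that this is the first-order loss, up to a term linear in $H$.

A *design* $w\in(0,\infty)^Q$ specifies the normalized number of uses of each probe. Regarding $D_q$ as a map on $V$, define

$$I(w)=\sum_qw_qD_q^*\Gamma_q^{-1}D_q.$$

This operator is positive definite because the probe rates span. Let $H_w$ be a centered Gaussian vector of $V$ with covariance $I(w)^{-1}$. We set

$$\kappa(w)=\inf_\pi\mathbb Ef_A(\pi,H_w),\qquad C(A)=\inf_{w\in(0,\infty)^Q}\{\Delta^\top w+\kappa(w)\}.\tag{3}$$

The first term of $C(A)$ pays for the probes, and the second for the remaining uncertainty.

The best design may ignore some probes. We therefore extend $\kappa$ to $w\succeq0$ by $\kappa(w)=\lim_{\eta\downarrow0}\kappa(w+\eta\mathbf 1)$, and define

$$W(A,\Gamma)=\{w\succeq0:\Delta^\top w+\kappa(w)=C(A)\}.$$

By Lemma 2, this limit exists in $(0,\infty]$, the set $W(A,\Gamma)$ is non-empty, and $0<C(A)<\infty$. Table I lists the main symbols.

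**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $r(A)$, $\ell_A$ | optimal throughput, loss of an action |
| $D_q,\Gamma_q,\Delta_q$ | mean map, covariance, and cost of probe $q$ |
| $X_P,K_P,Z_P$ | optimal rates, always-tight links, always-idle paths |
| $I(w)$, $\kappa(w)$ | information and residual loss of design $w$ |
| $C(A)$, $W(A,\Gamma)$ | optimal value and optimal designs |
| $\omega$ | $(3/2)^{2/3}$ |

## III. Optimal Regret Under Static Conditions

We first explain why tuning HyMAB is not enough. We then present the strategy, the lower bound, and a case with a closed form.

### A. Limits of HyMAB

HyMAB selects a multipath with UCB1 [4] and probes it with probability $n^{-\lambda}$, where $n$ counts its past probing phases. Each phase yields an estimated optimal rate vector. When it does not probe, HyMAB exploits the best average of these estimates.

The proof in [1] applies the law of large numbers to the rate estimates, so it needs them to be unbiased. We assume instead that the measured busy times are unbiased. These hypotheses differ, and the following result treats both.

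*Proposition 1:* Run Algorithm 1 of [1] on a single link of capacity $r$, probed at a fixed rate $x_0\in(0,r)$.

(i) If the rate estimates are i.i.d. and non-negative, with mean $r$ and finite positive variance, the regret is $\Omega\big(T^{\max\{1/(1+\lambda),\,1-1/(2+2\lambda)\}}\big)$.

(ii) If the measured busy times are i.i.d., positive and non-constant, with mean $x_0/r$, the regret is $\Omega(T)$ for every $\lambda>0$.

*Proof:* See Appendix D. ■

With the value $\lambda=2$ used in [1], the first bound is $\Omega(T^{5/6})$. The second shows that, in our model, the measurements should be averaged before (1) is solved.

### B. Optimal Strategy

Algorithm 1 describes PilotMAB, which keeps two separate samples. A small *pilot* sample identifies the structure and selects a design and a rule. A larger *main* sample supplies the estimate to which the rule is applied.

Problem (3) can have several solutions, and a mixture of them need not be optimal. The strategy must therefore settle on one, so that its old measurements remain useful. We fix a continuous surjection $\chi:[0,\infty)\to[0,\infty)^Q$, i.e., a space-filling curve, and take the first plausible optimal design along it. This is a continuous version of the fixed ordering used by Degenne and Koolen [5].

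---

**Algorithm 1** PilotMAB

**Input:** $\mathcal S$, $Q$, $\mathcal V$, $\beta$.

**For each epoch** $k=1,2,\dots$, with $\delta_k=k^{-1/3}$ and $h_k=\ln(k+2)$:

**Stage 1** (pilot). Play each probe once.

- From all pilot measurements, compute the least-squares estimate $\bar A\in\mathcal M$ and the empirical covariances $\tilde\Gamma$.
- Let $\tilde V\in\mathcal V$ have least dimension among the members within distance $\delta_k$ of $\bar A$. Let $\tilde A$ be the projection of $\bar A$ on $\tilde V$.
- Let $\mathcal C_k$ be the set of pairs $(B,\Gamma')$ with $B\in\tilde V$, $|B-\tilde A|\le\delta_k$, each $\Gamma'_q$ symmetric, and $|\Gamma'-\tilde\Gamma|\le\delta_k$.
- Call the epoch *clean* if $\tilde V$ exists and, for every $(B,\Gamma')\in\mathcal C_k$, $B$ is a regular instance with $V(B)=\tilde V$ and each $\Gamma'_q$ is positive definite.

**Stage 2** (main probes).

- If the epoch is clean, let $s_k=\inf\{s:\chi(s)\in W(B,\Gamma')\text{ for some }(B,\Gamma')\in\mathcal C_k\}$. Obtain $w_k$ by clipping each coordinate of $\chi(s_k)$ to $[1/h_k,h_k]$. Otherwise, let $w_k=\mathbf 1$.
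- Play each probe $q$ another $\lceil2\omega kw_{k,q}\rceil$ times. Let $n_q$ be the total number of its main measurements so far, and let $v_k=(n_q/k^2)_{q\in Q}$.

**Stage 3** (exploitation). Exploit the following action for $3k^2$ trials.

- If the epoch is clean, compute from the main sample the least-squares estimate $\hat A\in\tilde V$ with weights $\tilde\Gamma_q^{-1}$. Take a rule $(P,\theta,u)$ that attains $\kappa(v_k)$ for the parameters $(\tilde A,\tilde\Gamma)$, with $|u|$ minimal. Let $\theta'=(1-k^{-1/2})\theta+k^{-1/2}\theta^\circ$, where $\theta^\circ$ is uniform. Send $x^{\theta'}(\hat A)+u/k$ on $P$.
- Otherwise, solve (1) for the ordinary least-squares estimate $\hat A\in\mathcal M$ from the main sample, and use the solution.
- If the prescribed vector is undefined or has a negative entry, send nothing.

---

Remaining ties are broken in any measurable way. If $T$ is known, the *fixed-horizon version* runs a single epoch, with index $k=\lceil T^{1/3}\rceil$. It plays each probe $k$ times in Stage 1 and $\lceil k^2w_{k,q}\rceil$ times in Stage 2, and it stops at trial $T$.

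*Theorem 1:* In the model of Section II-A, the following statements hold.

(i) On every instance, PilotMAB has $R_A(T)=O(T^{2/3})$. Almost surely, its average throughput over the first $T$ trials is $r(A)-O(T^{-1/3}\ln^2T)$.

(ii) On every regular instance, it has $R_A(T)\le(\omega C(A)+o(1))T^{2/3}$.

(iii) On every regular instance, its fixed-horizon version has $R_A(T)\le(C(A)+o(1))T^{2/3}$.

The $O$ and $o$ terms may depend on the instance and on the noise laws.

*Proof:* See Appendix B. ■

### C. Matching Lower Bound

A strategy that always exploits an optimal action of one particular instance has no regret there. A lower bound for all strategies must therefore exclude some instances. As in Le Cam's theorem on superefficiency [6], excluding a null set suffices.

*Theorem 2:* In the model of Section II-A, let the noise be Gaussian, with covariances $\Gamma$ that do not depend on the instance and may be known to the source. Fix $V\in\mathcal V$.

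(i) For every strategy, almost every instance $A\in V$ satisfies

$$\limsup_{T\to\infty}R_A(T)/T^{2/3}\ge\omega C(A).$$

(ii) For every sequence of strategies indexed by the horizon $T$, almost every instance $A\in V$ satisfies

$$\limsup_{T\to\infty}R_A(T)/T^{2/3}\ge C(A).$$

*Proof:* See Appendix C. ■

The strategies in Theorem 2 may be designed for the particular $V$ and $\Gamma$. Under Gaussian noise, not knowing the interference pattern or the covariances therefore costs nothing at first order, on almost every instance.

### D. Closed Form With Single Paths

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let

$$\gamma=(1+\beta)\,\varphi\big(\Phi^{-1}(1/(1+\beta))\big).$$

*Corollary 1:* Let $M=1$ and $\mathcal V=\{\mathcal M\}$, with one probe per path and $\Gamma_q=\sigma^2\mathrm{Id}$. Let $A$ be regular, with a unique best path that has a unique bottleneck link. If this path is probed at rate $b\,r(A)$, then

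$$\omega C(A)=3\,r(A)\,(1-b)^{1/3}\Big(\frac{3\gamma\sigma}{4b}\Big)^{2/3}.$$

*Proof:* See Appendix D. ■

For $b=3/4$, the probing fraction used in [1], and $\beta=1$, this equals $3r(A)(\sigma^2/(2\pi))^{1/3}$. Setting $\sigma=0.15$ gives the example of Section I.

## IV. Related Work

*Costly Observations and MAB:* The network model and the separation of probing from exploitation come from [1]. Seldin et al. [2] and Tucker et al. [3] obtain worst-case bounds of order $T^{2/3}$ for finitely many arms with paid observations. In our problem, this order arises on almost every fixed instance, because the rates must be refined forever. Exact instance-dependent constants are classical for logarithmic regret [7], [8]. Following an estimated optimal allocation is also a standard idea [9], and [5] treats multiple optimal allocations. A factor $\sqrt2$ for a tapered probing schedule, analogous to $\omega$, appears in a problem with $\sqrt T$ regret in [10].

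*Sequential Estimation and Design:* Problem (3) is a locally optimal design problem in the sense of Chernoff [11]. Bickel and Yahav [12] balance a sampling cost against a terminal estimation loss. Song [13] studies local minimax estimation of non-smooth parameters, and Higbee [14] uses a first wave of data to design an experiment for a policy choice. These works concern one final decision, and they are the closest antecedents of our fixed-horizon result. The use of a Bayesian bound to confine superefficiency to a null set goes back to [6]. Our horizon-free lower bound combines it with an average over all time scales.

*Linear Programs With Unknown Data:* Zheng et al. [15] bound the number of noisy samples needed to solve a program with an unknown objective or right-hand side. Jiang and Zhang [16] give instance-dependent sample bounds for matrix games by identifying an optimal basis. Klatt et al. [17] derive limit laws for possibly degenerate programs with an estimated right-hand side. Like them, we describe the solutions through their bases. Yang and Yuan [18] study local minimax risk in linear stochastic optimization. Our criterion differs in that it adds the cost of adaptive measurements to the loss of all intermediate decisions.

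## V. Conclusion and Discussion

We have strengthened the convergence guarantee of [1] to an $O(T^{2/3})$ regret bound, using a new strategy and explicit models of noise and overload. Under Gaussian noise, the leading constant is optimal on almost every instance, both with and without knowledge of the horizon.

The constant is relative to the given finite set of probes, and the proofs use $\beta>0$. The bounds are asymptotic and are not uniform over instances. PilotMAB solves finite-dimensional optimization problems for which we claim no efficient algorithm, and we have not tested it on hardware. The optimal constant for several flows or changing capacities remains open.

## Appendix

Throughout, $c$ denotes a positive constant that may change from line to line. Constants may depend on the model, on $A$, and on the noise laws.

### A. Two Preliminary Lemmas

*Lemma 1:* Let $A$ be regular and $V=V(A)$. There is a closed ball $U\subset V$ centered at $A$ such that every $B\in U$ is a regular instance with $V(B)=V$ and with the same sets $\mathcal J_P,K_P,Z_P$ as $A$. The maps $r$ and $x^J$, $J\in\mathcal J_P$, are smooth on $U$. The following estimates hold uniformly on $U$.

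(a) For every action, $\ell_B(P,x)\ge c\min\{1,\operatorname{dist}(x,X_P(B))\}$, where the distance to the empty set is infinite.

(b) Let $\varepsilon>0$, let $B,B+\varepsilon H\in U$, let $\pi=(P,\theta,u)$ be a rule, and let $x=x^\theta(B)+\varepsilon u$. Suppose that $e=\varepsilon(|H|+|u|)$ is small enough. If $x\succeq0$, then

$$\ell_{B+\varepsilon H}(P,x)\ge\varepsilon\big[r'(B)H+f_B(\pi,H)\big]-O(e^2),\tag{4}$$

where $r'$ is the derivative along $V$. If $e\le c\min_J\theta_J$, then $x\succeq0$ and (4) is an equality up to $O(e^2)$.

*Proof:* By regularity, each polynomial of Section II-B has constant sign, possibly zero, on a small ball $U$. Shrink $U$ so that the probes stay unsaturated and $U$ misses every member of $\mathcal V$ that does not contain $A$. The signs determine which entries are positive, which bases are nonsingular, feasible and optimal, and which constraints are tight at each $x^J$. This proves the first assertions. Smoothness follows from Cramer's rule and $r=\mathbf 1^\top x^J$ for an optimal basis $J$. By compactness, all nonzero slacks and optimality gaps of vertices are bounded away from zero on $U$.

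(a) Let $\bar\rho=\max\{1,\rho\}$, where $\rho$ is the load under $B$. The admissible vector $x'=x/\bar\rho$ is a convex combination of the vertices of the feasible polytope of $P$. Let $p$ be the total weight of the vertices that do not attain $r(B)$. The throughput is $\psi(\bar\rho)\mathbf 1^\top x'$, so

$$\ell_B(P,x)\ge\max\{cp,\ r(B)(1-\psi(\bar\rho))\}\ge c\max\{p,\min\{1,\bar\rho-1\}\}.$$

If $P$ is sub-optimal, then $p=1$. Otherwise, $\operatorname{dist}(x',X_P(B))=O(p)$ and $|x-x'|=O(\bar\rho-1)$. Both cases give (a).

(b) The busy time of link $l$ under $B+\varepsilon H$ is

$$(B_Px^\theta(B))_l+\varepsilon\big(B_Pu+H_Px^\theta(B)\big)_l+O(e^2).$$

The first term equals 1 for $l\in K_P$, and it is at most $1-c\min_J\theta_J$ for the other links. Hence $(\rho-1)_+=O(e)$ and

$$(\rho-1)_+\ge\varepsilon\Big[\max_{l\in K_P}\big(B_Pu+H_Px^\theta(B)\big)_l\Big]_+-O(e^2).$$

If $e/\min_J\theta_J$ is small enough, the links outside $K_P$ are unsaturated, and this is an equality up to $O(e^2)$. In that case $x\succeq0$, because $x_i=\varepsilon u_i$ on $Z_P$ and $x_i\ge c\min_J\theta_J-e$ elsewhere.

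The throughput equals

$$(r(B)+\varepsilon\mathbf 1^\top u)\big(1-(1+\beta)(\rho-1)_+\big)+O(e^2).$$

Subtracting it from $r(B+\varepsilon H)=r(B)+\varepsilon r'(B)H+O(e^2)$ proves (b). ■

We also use the classical newsvendor identity. For a standard normal $G$ and $\tau>0$,

$$\min_{s\in\mathbb R}\{-s+(1+\beta)\mathbb E(s+\tau G)_+\}=\gamma\tau.\tag{5}$$

Indeed, $\mathbb E(s+\tau G)_+=s\Phi(s/\tau)+\tau\varphi(s/\tau)$, and the minimum occurs where $\Phi(s/\tau)=1/(1+\beta)$.

*Lemma 2:* Let $A$ and $U$ be as in Lemma 1.

(a) For $B\in U$, positive definite covariances $\Gamma'$, and $w\in(0,\infty)^Q$, the infimum defining $\kappa(w)$ is attained by a rule with $|u|=O(\mathbb E|H_w|)$, uniformly in these parameters. On this domain, $\kappa$ is jointly continuous in $(B,\Gamma',w)$.

(b) The function $\kappa$ is positive and non-increasing in $w$, and $\kappa(sw)=s^{-1/2}\kappa(w)$ for $s>0$. Moreover, $0<C(A)<\infty$.

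(c) The set $W(A,\Gamma)$ is non-empty. If $B_j\in U$, $w_j\in W(B_j,\Gamma_j)$, and $(B_j,\Gamma_j,w_j)\to(A,\Gamma,w)$, then $w\in W(A,\Gamma)$.

*Proof:* (a) Fix an optimal $P$, and let

$$\mathcal N=\{z:\ \mathbf 1^\top z=0,\ (B_Pz)_l=0\text{ for }l\in K_P,\ z_i=0\text{ for }i\in Z_P\}.$$

Adding a vector of $\mathcal N$ to $u$ preserves both the constraints on $u$ and the value of $f_B$. We may therefore take $u\perp\mathcal N$.

Apply both parts of Lemma 1 with uniform $\theta$ and $H=0$, and let $\varepsilon\to0$. Since $X_P(B)-x^\theta(B)\subset\mathcal N$, we get $f_B(\pi,0)\ge c|u|$. The value $f_B(\pi,0)$ does not depend on $\theta$, and $f_B$ is Lipschitz in $H$. Thus, for every $\theta$,

$$\mathbb Ef_B(\pi,H_w)\ge c|u|-O(\mathbb E|H_w|).$$

The choice $u=0$ gives the value $O(\mathbb E|H_w|)$, which proves the bound on $u$. Locally, $\kappa$ is then the minimum of a jointly continuous function over a fixed compact set. It is therefore attained and continuous.

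(b) The scaling holds because $f_A$ is positively homogeneous in $(u,H)$. If $w'\succeq w$, then $H_w$ has the law of $H_{w'}$ plus an independent centered Gaussian vector. Since $f_A$ is convex in $H$, Jensen's inequality gives $\kappa(w)\ge\kappa(w')$. Both properties pass to the extension of $\kappa$.

For positivity, fix a rule and an optimal dual solution $y\succeq0$ of the program of $P$. By strong duality and complementary slackness, $\mathbf 1^\top y=r(A)$, $y$ is supported on $K_P$, and $A_P^\top y\succeq\mathbf 1$ with equality outside $Z_P$. Hence $s=y^\top A_Pu\ge\mathbf 1^\top u$, and

$$f_A(\pi,H)\ge-s+(1+\beta)\big(s+y^\top H_Px^\theta(A)\big)_+.$$

The linear form $H\mapsto y^\top H_Px^\theta(A)$ takes the value $r(A)$ at $H=A\in V$. By Cauchy–Schwarz, its variance under $H_w$ is at least $r(A)^2/\langle A,I(w)A\rangle$. This is at least $c/\Delta^\top w$, because all $\Delta_q$ are positive. Now (5) gives $\kappa(w)\ge c(\Delta^\top w)^{-1/2}$, so $C(A)>0$. Finiteness follows by taking $w=\mathbf 1$ and $u=0$.

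(c) Let $F(w)=\Delta^\top w+\kappa(w)$, and let $F_j$ and $C_j$ be the objective and its infimum for $(B_j,\Gamma_j)$. Suppose only that $F_j(w_j)\le C_j+o(1)$. By (a), $\limsup_jC_j\le C(A)$. By (b), for $\eta>0$,

$$F_j(w_j+\eta\mathbf 1)\le C_j+o(1)+O(\eta).$$

Letting $j\to\infty$ and then $\eta\to0$ gives $F(w)\le C(A)$. The reverse inequality follows from the definition of the extension, so $w\in W(A,\Gamma)$. A minimizing sequence for $F$ is bounded, and the same argument applies to any of its limit points. Hence $W(A,\Gamma)$ is non-empty. ■

### B. Proof of Theorem 1

The first $k$ epochs contain at least $k^3$ trials, and losses are non-negative. For the regret bounds in (i) and (ii), it thus suffices to show that the expected loss of epoch $k$ is $O(k)$, and that it is at most $2\omega C(A)k+o(k)$ when $A$ is regular.

*Step 1: The pilot sample.* Let $E_k$ be the event that $|\bar A-A|\le\delta_k$ and $|\tilde\Gamma-\Gamma|\le\delta_k$ in epoch $k$. By the Marcinkiewicz–Zygmund inequality, these errors have $p$-th moments $O(k^{-p/2})$ for every $p\ge2$. By Markov's inequality, $E_k$ fails with probability smaller than any power of $1/k$. The same holds for

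$$E_k^*=\bigcap_{\sqrt k\le j\le k}E_j.$$

Epoch $k$ has $O(k^2)$ trials, so the failure of $E_k^*$ contributes $o(1)$ to its expected loss.

From now on, we take $k$ large and condition on a pilot sample in $E_k^*$. All estimates below are uniform over such samples. The counts $n_q$ and the selected rule are then fixed, and the main measurements remain independent with their original laws.

On $E_k$, a member of $\mathcal V$ within $\delta_k$ of $\bar A$ is within $2\delta_k$ of $A$. Since $\mathcal V$ is finite and $k$ is large, it contains $A$, and hence $V(A)$. Therefore $\tilde V=V(A)$ and $(A,\Gamma)\in\mathcal C_k$. If $A$ is not regular, the epoch is not clean. If $A$ is regular, the epoch is clean by Lemma 1.

*Step 2: Non-regular instances.* Here $w_j=\mathbf 1$ for $\sqrt k\le j\le k$. The probes of epoch $k$ cost $O(k)$, and $n_q\ge k^2$ for all $q$. Thus $e=|\hat A-A|$ has mean $O(1/k)$.

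When $e$ is below a fixed threshold, all column sums of $\hat A$ are at least $c$. Summing the constraints shows that the feasible sets for $A$ and $\hat A$ are uniformly bounded. An optimal action for $A$, scaled by $1-O(e)$, is then feasible for $\hat A$. The selected action therefore has total rate at least $r(A)-O(e)$, and its true load is at most $1+O(e)$. Its loss is $O(e)$.

Above the threshold, the loss is at most $r(A)=O(e)$. The $3k^2$ exploitations thus cost $O(k)$ in expectation.

*Step 3: Convergence of the design.* Let $A$ now be regular, and let $s^*=\inf\{s:\chi(s)\in W(A,\Gamma)\}$. On $E_k$ we have $s_k\le s^*$, because $(A,\Gamma)\in\mathcal C_k$.

Take any sequence of pilot samples, the $k$-th one in $E_k$. There are $s_k'\in[s_k,s_k+1/k]$ and $(B_k,\Gamma_k)\in\mathcal C_k$ with $\chi(s'_k)\in W(B_k,\Gamma_k)$, and these parameters tend to $(A,\Gamma)$. By Lemma 2(c), every limit point $s$ of $s_k$ has $\chi(s)\in W(A,\Gamma)$, so $s=s^*$. Consequently, uniformly on $E_k$,

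$$w_k\to w^*:=\chi(s^*)\in W(A,\Gamma).$$

The epochs before $\sqrt k$ contribute $O(k\ln k)$ main measurements. Hence $v_k\to\omega w^*$ uniformly on $E^*_k$, and in particular $v_k\succeq(1-o(1))\omega w^*$. Lemma 2(b) gives

$$\kappa(v_k)\le\omega^{-1/2}\kappa(w^*)+o(1).\tag{6}$$

Clipping also ensures that $1/h_k\le v_{k,q}\le4h_k$.

*Step 4: Gaussian approximation.* Write $v=v_k$, and let $\tilde O$ hide powers of $\ln k$. Let $\tilde I$ be the information operator built from $\tilde\Gamma$. Let $S_q$ be the sum of the main noise vectors of probe $q$, divided by $\sqrt{n_q}$. The normal equations give

$$H:=k(A-\hat A)=-\tilde I(v)^{-1}\sum_q\sqrt{v_q}\,D_q^*\tilde\Gamma_q^{-1}S_q.\tag{7}$$

The coefficients of the $S_q$ have norm $\tilde O(1)$, and they change by $\tilde O(\delta_k)$ when $\tilde\Gamma$ is replaced by $\Gamma$. Thus $\mathbb EH=0$, and each moment of $|H|$ is $\tilde O(1)$.

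We use the following result of Bonis [19, Theorem 1]. For i.i.d. centered vectors with identity covariance and finite fourth moment, the normalized sum of $n$ terms is at Wasserstein-2 distance $O(n^{-1/2})$ from the standard Gaussian law. Applying it to each $\Gamma_q^{-1/2}S_q$ in (7) yields a coupling with $\mathbb E|H-H_v|=\tilde O(\delta_k)$.

Replacing each $S_q$ in (7) by an independent Gaussian vector of covariance $\tilde\Gamma_q$ gives a Gaussian vector $\tilde H$ of covariance $\tilde I(v)^{-1}$. Since $|\tilde\Gamma_q^{1/2}-\Gamma_q^{1/2}|=O(\delta_k)$, it too can be coupled with $H_v$ at mean distance $\tilde O(\delta_k)$.

For rules with $|u|=\tilde O(1)$, the three quantities

$$\mathbb Ef_A(\pi,H),\qquad\mathbb Ef_A(\pi,H_v),\qquad\mathbb Ef_{\tilde A}(\pi,\tilde H)$$

therefore differ by $\tilde O(\delta_k)$. By Lemma 2(a), this class contains a minimizer of the second quantity. It also contains the selected rule $\pi$, which minimizes the third. Hence

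$$\mathbb Ef_A(\pi,H)\le\kappa(v)+o(1).\tag{8}$$

*Step 5: Loss of the epoch.* On $\{|H|\le k^{1/4}\}$, apply Lemma 1(b) with $B=\hat A$, $\varepsilon=1/k$, and the rule $(P,\theta',u)$. The equality case applies, because $e=O(k^{-3/4})$ and $\min_J\theta'_J\ge ck^{-1/2}$. Replacing $\hat A$ by $A$ and $\theta'$ by $\theta$ in the expansion, we find that the exploited action satisfies

$$k\,\ell_A(P,x)=r'(A)H+f_A(\pi,H)+O(k^{-1/4}).$$

By the moment bounds of Step 4, the event $\{|H|>k^{1/4}\}$ contributes $o(1)$ to the expectations of both sides. Using $\mathbb EH=0$, (8), and (6), we obtain

$$k\,\mathbb E\ell_A(P,x)\le\kappa(v_k)+o(1)\le\omega^{-1/2}\kappa(w^*)+o(1).\tag{9}$$

The probes of the epoch cost $2\omega k\Delta^\top w^*+o(k)$. Since $3\omega^{-1/2}=2\omega$, the whole epoch costs at most

$$2\omega k\big(\Delta^\top w^*+\kappa(w^*)\big)+o(k)=2\omega C(A)k+o(k).$$

This proves (ii) and the regret bound in (i).

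*Step 6: Remaining claims.* By Markov's inequality, the cumulative loss at time $2^j$ exceeds $j^22^{2j/3}$ with probability $O(j^{-2})$. The Borel–Cantelli lemma and the monotonicity of the cumulative loss give the almost sure statement in (i).

For (iii), work on $E_k$ alone. Step 3 now gives $v_k\to w^*$ and $\kappa(v_k)\le\kappa(w^*)+o(1)$. The proof of the first inequality in (9) is unchanged. The regret is therefore at most

$$O(k)+k^2(\Delta^\top w^*+o(1))+\frac Tk(\kappa(w^*)+o(1))=(C(A)+o(1))T^{2/3}.\qquad■$$

### C. Proof of Theorem 2

Fix a regular $A$ with $V(A)=V$, and let $U$ be as in Lemma 1. The quantities $\Delta$, $\kappa$, and $C$ refer to $A$. Let $\Pi_m$ be the Gaussian law on $V$ with mean $A$ and covariance $I(m\mathbf 1)^{-1}$. For every $B\in V$, let probe $q$ return $D_qB$ plus its Gaussian noise. In the Bayesian expectations below, we set $\ell_B=0$ for $B\notin U$.

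*Lemma 3:* Let $a>0$ and $\eta>0$. There is $\Lambda$ such that the following holds for all large $m$ and all $\varepsilon>0$ below a threshold that depends on $m$. Draw $B\sim\Pi_m$. Let a procedure make a bounded number of adaptive probes, with count vector $n$, and then output an action $(P,x)$. Then

$$\mathbb E\Big[\min\{\Lambda,\varepsilon^2\Delta^\top n\}+a\min\{\Lambda,\ell_B(P,x)/\varepsilon\}\Big]\ge a^{2/3}C-\eta.\tag{10}$$

*Proof:* Put $C_a=a^{2/3}C$. Substituting $a^{2/3}w$ for $w$ and using Lemma 2(b) gives $\inf_w\{\Delta^\top w+a\kappa(w)\}=C_a$. Fix a small $\zeta\in(0,1)$, and consider the compact set

$$\mathcal W=\{w\succeq\zeta\mathbf 1:\ \Delta^\top w\le C_a+2\Delta^\top\mathbf 1\}.$$

We claim that there are $\Lambda\ge C_a$, $\varepsilon_0>0$, and a ball $U_0\subset U$ centered at $A$ such that

$$\mathbb E\min\{\Lambda,\ell_{B'+\varepsilon H_w}(P,x)/\varepsilon\}\ge\kappa(w)-\zeta\tag{11}$$

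for all $B'\in U_0$, $\varepsilon\le\varepsilon_0$, $w\in\mathcal W$, and all deterministic actions.

Otherwise, (11) fails along sequences $\Lambda_j\to\infty$, $\varepsilon_j\to0$, $B_j\to A$, $w_j\to w$, with actions $(P,x_j)$ on a fixed multipath. The left-hand sides are then bounded. Realize $H_{w_j}=I(w_j)^{-1/2}G$ with one standard Gaussian vector $G$, so that $H_{w_j}\to H_w$ pointwise. For each value of $G$, the point $B_j+\varepsilon_jH_{w_j}$ eventually lies in $U$.

Suppose that $\operatorname{dist}(x_j,X_P(B_j))/\varepsilon_j\to\infty$ along a subsequence, which includes the case of a sub-optimal $P$. The maps $x^J$ are Lipschitz on $U$, so Lemma 1(a) makes the integrands tend to infinity pointwise. This contradicts Fatou's lemma.

Hence $P$ is optimal and, along a subsequence,

$$x_j=x^{\theta_j}(B_j)+\varepsilon_ju_j,\qquad\theta_j\to\theta,\quad u_j\to u.$$

Since $x_j\succeq0$, each $(P,\theta_j,u_j)$ is a rule, and so is the limit $\pi$. By (4) and Fatou's lemma, the lower limit of the left-hand sides is at least

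$$\mathbb E[r'(A)H_w+f_A(\pi,H_w)]\ge\kappa(w).$$

This is a contradiction, because $\kappa(w_j)\to\kappa(w)$. The claim follows.

Now reveal, after the procedure ends, one extra independent Gaussian observation of each $D_qB$, with covariance $\varepsilon^2\Gamma_q/\zeta$. The choices of the procedure depend on $B$ only through past observations, so they contribute no factor depending on $B$ to the likelihood. Given all the observations and the internal randomization, $B$ therefore has the law of $\hat B+\varepsilon H_w$. Here $\hat B$ is the posterior mean, and

$$w=\varepsilon^2(n+m\mathbf 1)+\zeta\mathbf 1.$$

By Jensen's inequality, $\mathbb E|\hat B-A|^2\le\mathbb E|B-A|^2=O(1/m)$. For large $m$, we thus have $\hat B\in U_0$ with probability at least $1-\zeta$, whatever the procedure.

Take $\varepsilon\le\varepsilon_0$ with $\varepsilon^2m\le\zeta$, and condition on data with $\hat B\in U_0$. If $\varepsilon^2\Delta^\top n\ge C_a$, the first term in (10) is already at least $C_a$. Otherwise $w\in\mathcal W$, and (11) bounds the conditional expectation from below by

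$$\Delta^\top w-2\zeta\Delta^\top\mathbf 1+a(\kappa(w)-\zeta)\ge C_a-O(\zeta).$$

The integrand in (10) is non-negative on the remaining data. Choosing $\zeta$ small enough proves the lemma. ■

*Proof of Theorem 2(i):* For a positive rational $b$ and an integer $T_0$, let $\mathcal B(b,T_0)$ be the measurable set of instances $B\in V$ with $R_B(T)\le bT^{2/3}$ for all $T\ge T_0$. By the Lebesgue density theorem and Section II-B, almost every instance $A\in V$ is regular, has $V(A)=V$, and is a density point of each of these countably many sets that contains it. Fix such an $A$. It suffices to prove that $A\in\mathcal B(b,T_0)$ implies $b\ge\omega C$.

Fix $\eta\in(0,1/2)$. Let $\mathcal B$ be the intersection of $\mathcal B(b,T_0)$ with a ball around $A$, contained in $U$, on which each probe $q$ costs at least $(1-\eta)\Delta_q$. The law $\Pi_m$ is that of $A+m^{-1/2}H_{\mathbf 1}$, and $H_{\mathbf 1}$ has a bounded density on $V$. Since $A$ is a density point of $\mathcal B$, we have $\Pi_m(\mathcal B)\to1$. Take $\Lambda$ from Lemma 3 with $a=3/2$, and fix a large $m$ with $3\Lambda\,\Pi_m(V\setminus\mathcal B)\le\eta$.

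Run the strategy with $B\sim\Pi_m$. Let $n(t)$ count the probes in the first $t$ trials, and define

$$z_t=\min\{\Lambda,t^{-2/3}\Delta^\top n(t)\},\qquad y_t=\min\{\Lambda,t^{1/3}\ell_B(P_t,x_t)\}.$$

Let $\bar z_t=\mathbb E[z_t1_{B\in\mathcal B}]$ and $\bar y_t=\mathbb E[y_t1_{B\in\mathcal B}]$. Apply Lemma 3, with $\varepsilon=t^{-1/3}$, to the procedure that runs $t$ trials and outputs the last action. For all large $t$, it gives

$$\bar z_t+\tfrac32\bar y_t\ge\omega C-2\eta.\tag{12}$$

For $B\in\mathcal B$, the probes up to time $T$ lose at least $(1-\eta)T^{2/3}z_T$. An exploitation at time $t$ loses at least $t^{-1/3}y_t$. The sum of $t^{-1/3}$ over the probing trials is at most $\frac32(\mathbf 1^\top n(T))^{2/3}$. Therefore

$$\sum_{t\le T}\ell_B(P_t,x_t)\ge(1-\eta)\Big[T^{2/3}z_T+\sum_{t\le T}t^{-1/3}y_t\Big]-\tfrac32\Lambda\big(\mathbf 1^\top n(T)\big)^{2/3}.$$

Uniformly on $\mathcal B$, the regret bound forces the expected number of probes to be $O(T^{2/3})$. By Jensen's inequality, the last term has mean $O(T^{4/9})$. Integrating over $\mathcal B$, and absorbing the times $T<T_0$ in the error term, we get

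$$T^{2/3}\bar z_T+\sum_{t\le T}t^{-1/3}\bar y_t\le\frac b{1-\eta}T^{2/3}+O(T^{4/9}).$$

Multiply by $T^{-5/3}$ and sum over $T\le\tau$. We have

$$\sum_{T=t}^\tau T^{-5/3}\ge\tfrac32(t^{-2/3}-\tau^{-2/3}),\qquad\tau^{-2/3}\sum_{t\le\tau}t^{-1/3}\bar y_t\le\tfrac32\Lambda,$$

and the errors $T^{4/9-5/3}$ are summable. It follows that

$$\sum_{t\le\tau}\frac{\bar z_t+\frac32\bar y_t}t\le\frac b{1-\eta}\ln\tau+O(1).$$

Together with (12), letting $\tau\to\infty$ gives $\omega C-2\eta\le b/(1-\eta)$. Letting $\eta\to0$ proves (i). ■

*Proof of Theorem 2(ii):* Define $\mathcal B$, $\Lambda$, and $m$ in the same way, now with $a=1$ and with $R_B(T)$ computed for the strategy of horizon $T$. For this strategy, keep the definition of $z_T$ and let $y_t=\min\{\Lambda,T^{1/3}\ell_B(P_t,x_t)\}$.

Apply Lemma 3, with $\varepsilon=T^{-1/3}$, to the procedure that runs all $T$ trials and outputs the $t$-th action. For large $T$, it gives $\bar z_T+\bar y_t\ge C-2\eta$ for every $t\le T$. On $\mathcal B$,

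$$\sum_{t\le T}\ell_B(P_t,x_t)\ge(1-\eta)T^{-1/3}\sum_{t\le T}(z_T+y_t)-\Lambda T^{-1/3}\mathbf 1^\top n(T).$$

The last term has mean $O(T^{1/3})$ on $\mathcal B$. Integrating, dividing by $T^{2/3}$, and letting $T\to\infty$ gives $b\ge(1-\eta)(C-2\eta)$. Letting $\eta\to0$ proves (ii). ■

### D. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1:* With one arm, the waiting times between probes are independent of each other and of the measurements. The wait after probe $j$ is geometric, with mean $j^\lambda$ and variance at most $j^{2\lambda}$. By Chebyshev's inequality, the number $n(t)$ of probes up to time $t$ satisfies

$$n(t)/((1+\lambda)t)^{1/(1+\lambda)}\to1\quad\text{in probability}.$$

(i) Each probe loses $r-x_0$, for an expected total of $\Omega(T^{1/(1+\lambda)})$. Trial $t$ is an exploitation with probability tending to one. By the central limit theorem, the average estimate is at most $r-n(t-1)^{-1/2}$ with probability bounded away from zero for large $t$. Trial $t$ therefore loses $\Omega(t^{-1/(2+2\lambda)})$ in expectation. Summing over $t$ gives the second exponent.

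(ii) A measured busy time $\hat\mu$ gives the rate estimate $x_0/\hat\mu$. By the strict Jensen inequality, its mean exceeds $r$, and it may be infinite. The exploited rate converges almost surely to this mean. Since $\psi$ is non-increasing and $\psi(\rho)<1$ for $\rho>1$, almost surely every sufficiently late trial loses at least a fixed positive amount. Fatou's lemma gives linear regret. ■

*Proof of Corollary 1:* Let $P$ be the best path, $l$ its bottleneck, $q$ its probe, and $r=r(A)$. Then $K_P=\{l\}$, $Z_P=\emptyset$, $x^\theta=r$, and $(A_P)_l=1/r$. Equation (2) becomes

$$f_A(\pi,H)=-u+(1+\beta)\big(u+r^2(H_P)_l\big)_+.$$

Under design $w$, the coordinate $(H_P)_l$ has variance $\sigma^2/(b^2r^2w_q)$. By (5), $\kappa(w)=\gamma r\sigma/(b\sqrt{w_q})$. The other probes only add cost, so

$$C(A)=\min_{s>0}\Big\{(1-b)rs+\frac{\gamma r\sigma}{b\sqrt s}\Big\}=3r(1-b)^{1/3}\Big(\frac{\gamma\sigma}{2b}\Big)^{2/3}.$$

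Multiplying by $\omega$ gives the result. ■
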